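# Dynamic Feature Partitioning with Adaptive Partitions: Convergence to the Full Posterior at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic feature partitioning (DFP) fits a Bayesian linear regression to streaming data by sampling small blocks of coefficients on processors that communicate once per data shard. Its convergence theorem requires a fixed partition, gives no explicit rate, and assumes that the stationary distribution of the sampler approaches the full posterior. This article shows that, for the Bayesian Lasso, the last assumption fails unless the predictor covariance is block diagonal. We repair the sampler by conditioning each block on a reflected auxiliary vector in place of a point estimate. For the repaired sampler we prove a finite sample bound on the total variation distance to the full posterior, valid for every adaptive choice of partition. With $p$ well conditioned Gaussian predictors, the expected error after $t$ shards is $O(\sqrt{p/t})$. No sampler with the communication pattern of DFP has a better worst case rate, and additional exchanges reduce the error geometrically. The results cover the Bayesian Lasso and the Spike and Lasso priors with unknown error variance and hyperparameters.

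*Key Words:* Adaptive Partitions; Data Shards; Parallel Gibbs Sampling; Shrinkage Prior; Streaming Data; Total Variation.

## 1 Introduction

Suppose that observations from the regression model

$$y=x'\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),\qquad \beta\in\mathbb R^p, \tag{1}$$

arrive in shards $D_t=(X_t,y_t)$ of $n$ rows, so that $N=nt$ observations are available at time $t$. Under a shrinkage prior, the usual Gibbs sampler factorizes a $p\times p$ matrix at every iteration. The DFP algorithm of Gutierrez and Guhaniyogi (2020) avoids this by splitting $\beta$ into blocks of size at most $M$. Each block is sampled on its own processor, with the other parameters held at point estimates from time $t-1$. The partition is revised using earlier draws.

Let $f_t$ be the full posterior and $\pi_t$ the stationary distribution of DFP at time $t$. Theorem 0.2 in the supplement of that paper bounds the distance from the law of the sampler to $\pi_t$ by a geometrically weighted sum of Hellinger distances between successive $\pi_s$. It assumes a fixed partition and ergodicity uniformly in $t$. Their Corollary 0.3 concludes convergence to $f_t$ if the Hellinger distances vanish and

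$$\|\pi_t-f_t\|_{TV}\to0. \tag{2}$$

The extension to adaptive partitions is left open.

This article obtains convergence to $f_t$ without these hypotheses. Doing so requires a change to the sampler. Theorem 5.2 shows that, for the Bayesian Lasso, (2) fails for every choice of partitions and point estimates unless the predictor covariance is block diagonal. For an autoregressive design with $M$ fixed and $p\ge 2M$, the limiting error is at least $1-e^{-cp}$.

The modified sampler, *reflected DFP*, still factorizes only matrices of size at most $M$, and needs only one exchange between processors per shard. Theorem 4.2 bounds its distance to $f_t$ under explicit conditions on the sufficient statistics and the prior. With $R$ exchanges per shard and a Gaussian design, Corollary 4.6 gives

$$E\|Q_t-f_t\|_{TV}\le C\left(\epsilon^R\sqrt{p/t}+1/N\right)$$

for the law $Q_t$ of the reported draw. The constants $C$ and $\epsilon<1$ do not depend on $p$, $n$, $t$ or the partitioning rule. A new partition takes effect after $O(\log N)$ exchanges. For the Bayesian Lasso, the sample size requirement is $N\ge Cp$. Theorem 5.3 shows that $\sqrt{p/t}$ is the best possible worst case rate when $R=1$.

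Section 2 describes the priors. Section 3 presents the algorithm and relates it to earlier work. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2 High-Dimensional Regression Models and Prior Distributions

The sufficient statistics at time $t$ are

$$A_t=\sum_{s\le t}X_s'X_s,\qquad b_t=\sum_{s\le t}X_s'y_s,\qquad q_t=\sum_{s\le t}y_s'y_s .$$

Put $\phi=\beta/\sigma$ and $\zeta=1/\sigma$, and take $\pi(\sigma^2)\propto1/\sigma^2$. Given a hyperparameter $\eta\sim\pi(d\eta)$, the $\phi_j$ are independent with density $e^{-U_\eta}$. We assume that the marginal prior density $\pi(\phi)$ is finite. The full posterior is

$$f_t(d\phi,d\zeta,d\eta)\propto\zeta^{N-1}\exp\Big\{-\tfrac12q_t\zeta^2+\zeta b_t'\phi-\tfrac12\phi'A_t\phi-\sum_jU_\eta(\phi_j)\Big\}\,d\phi\,d\zeta\,\pi(d\eta).$$

Given $\phi$, the variables $\zeta$ and $\eta$ are independent, and the law $\pi(\cdot|\phi)$ of $\eta$ does not involve the data. The prior enters our bounds through constants $L,L_0,K$ with the following properties.

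**(P1)** Each $U_\eta$ is $L_\eta$-Lipschitz, and $E(L_\eta^2|\phi)\le L^2$ for all $\phi$.

**(P2)** Each function $U_\eta(x)+L_0^2x^2/2$ is convex.

**(P3)** For all $\phi,\tilde\phi$, we have $\|\pi(\cdot|\phi)-\pi(\cdot|\tilde\phi)\|_{TV}\le K\|\phi-\tilde\phi\|_1$, and these two laws have a coupling with $E\,\mathrm{Lip}(U_\eta-U_{\tilde\eta})\le K^2\|\phi-\tilde\phi\|_1$.

Here $\|P-Q\|_{TV}=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$. The flat prior $U\equiv0$ is allowed, with $L=L_0=K=0$.

### 2.1 Bayesian Lasso Prior

In the prior of Park and Casella (2008), $\eta=\lambda$ and $e^{-U_\eta(x)}=(\lambda/2)e^{-\lambda|x|}$. The parameter $\lambda^2$ is Gamma with shape $r_0$ and rate $d_0$.

### 2.2 Spike and Lasso Prior

Here $\eta=(\theta,\lambda)$, with $\lambda$ as above and, independently, $\theta\sim Beta(a_1,a_2)$. The coefficient density is

$$e^{-U_\eta(x)}=\theta(\lambda/2)e^{-\lambda|x|}+(1-\theta)N(x;0,c_0^2).$$

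The spike for $\beta_j$ is thus scaled by $\sigma$, as in the full conditionals of $\beta$ and $\sigma^2$ used by Gutierrez and Guhaniyogi (2020).

Both priors are often written with latent scales or inclusion indicators. Given $(\phi,\eta)$, these can be drawn coordinatewise from a law that is free of the data. Appending them leaves total variation distances unchanged, so our bounds also hold for the augmented parameter.

## 3 Reflected Dynamic Feature Partitioning

### 3.1 Notation and Details of the Algorithm

At a launch time $t_0$, a *partitioning rule* selects a partition $\mathcal G$ of $\{1,\dots,p\}$ into blocks of size at most $M$. The rule may be any function of the data so far, the draws reported so far, and its own random numbers. Let $\Lambda$ be $\omega$ times the block diagonal part of $A_{t_0}$, where $\omega$ is a tuning constant. Write $m$ and $\bar m$ for the smallest and largest eigenvalues of $\Lambda$. Define

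$$B_s=\Lambda-A_s,\qquad \nu_{h,\eta}(dx)\propto\exp\Big\{-\tfrac12x'\Lambda x+h'x-\sum_jU_\eta(x_j)\Big\}dx .$$

The distribution $\nu_{h,\eta}$ is a product over the blocks of $\mathcal G$.

A chain with state $(\phi,v)\in\mathbb R^{2p}$ is started at $(0,0)$ with fresh random numbers. It keeps $\mathcal G$ and $\Lambda$, and performs $R\ge1$ sweeps after each later shard. Let $s$ be the current time, and let $r$ be the time of the preceding sweep, with $r=t_0$ initially.

**Algorithm 1: one sweep, with transition kernel $T_{r,s}$.**

1. *Exchange.* A coordinator collects $(\phi,v)$, draws $\zeta\sim f_r(\cdot|\phi)$ and $\eta\sim\pi(\cdot|\phi)$ independently, and broadcasts $(\zeta,\eta,v)$.
2. *Sample in parallel.* Draw $\phi^+\sim\nu_{h,\eta}$ with $h=\zeta b_s+B_sv$. Each processor needs only its own rows of $A_s$ and $b_s$.
3. *Reflect.* Set $v^+=2\phi^+-v$. The new state is $(\phi^+,v^+)$.

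The draw produced by the sweep is $(\phi^+,\zeta,\eta)$, so that $\beta=\phi^+/\zeta$. Let $Q_t$ be the law of the last draw at time $t$, given the data and the history at launch. It depends on that history only through $\mathcal G$.

**Launching schemes.** The theory requires a chain to complete a number of sweeps of order $\log N$ before it reports. One may launch a chain every $O(\log N)$ shards and let it report until its successor is ready. Then two chains are active at a time. Alternatively, one may launch chains continually and let each report once, so that the partition can change at every shard. The reporting chain's random numbers are then independent of all earlier reports, and $Q_t$ is also the law of the draw *given all earlier draws*.

**Cost.** A sweep uses one product $A_sv$, divided among the processors. The blocks of $\Lambda$ are factorized once, at launch.

Step 2 can be carried out exactly by rejection. For block $l$, let $x_0=\Lambda_l^{-1}h_l$, let $\Psi(x)=\sum_jU_\eta(x_j)$ with the sum over that block, and let $\vartheta=L_\eta/\sqrt m$. The arithmetic-geometric mean inequality gives

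$$|\Psi(x)-\Psi(x_0)|\le\psi(x):=\frac{\vartheta\,(x-x_0)'\Lambda_l(x-x_0)}{2(1+\vartheta)}+\frac{M\vartheta(1+\vartheta)}2 .$$

Propose $x\sim N(x_0,(1+\vartheta)\Lambda_l^{-1})$ and accept with probability $e^{\Psi(x_0)-\Psi(x)-\psi(x)}$. By Jensen's inequality the acceptance rate is at least $e^{-2E\psi}\ge e^{-M\vartheta(2+\vartheta)}$, which tends to one as $m$ grows.

### 3.2 Comparison with Other Online and Parallel Samplers

DFP extends conditional density filtering (Guhaniyogi et al., 2018). Its convergence argument comes from Yang and Dunson (2013), who take ergodicity of the kernels as a hypothesis. Adapting a Gibbs sampler to its own output can destroy convergence (Łatuszyński et al., 2013), which is why we give each new partition a fresh chain.

For Gaussian targets, stable parallel Gibbs updates recover the mean but generally not the covariance (Johnson et al., 2013). The sampler of Bărbos et al. (2017) reduces this bias without removing it. Gaussian augmentations that make the coefficients conditionally independent are well established; see Ghosh and Clyde (2011) and Bauerschmidt and Bodineau (2019). Montanari and Wu (2024) use one to sample a spike and slab posterior in polynomial time, for a fixed data set with known variance and hyperparameters. Our $v$ is an auxiliary variable of this kind. Redrawing it would require a Gaussian vector with the dense precision matrix $B_s$.

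The reflection that avoids this draw is the extreme case of over-relaxation (Adler, 1981). Chen et al. (2026) and Yuan et al. (2026) use it to accelerate the proximal sampler of Lee et al. (2021). For fixed data and fixed $(\zeta,\eta)$, Steps 2 and 3 are Algorithm 1 of Yuan et al. (2026) with refresh probability one and with its isotropic covariance replaced by $B_s^{-1}$. That replacement is what separates the blocks. Under a flat prior these steps reduce to a preconditioned form of the scheme of Leimkuhler and Matthews (2013). Our proof borrows the nonexpansiveness argument for reflected resolvents (Lions and Mercier, 1979) and the Wasserstein perturbation method (Rudolf and Schweizer, 2018).

Among online methods, Lee et al. (2019) sample smooth log-concave posteriors with work per time point that is polynomial in the dimension and the inverse accuracy. Lee et al. (2026) analyze a Gaussian approximation that maintains a full $p\times p$ precision matrix. Its distance to the Bernstein–von Mises limit is $O(p/\sqrt t)$, up to logarithms, after $t$ observations. Both papers allow more general likelihoods than (1). Neither treats partitioned computation or hierarchical shrinkage priors.

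## 4 Convergence Behavior of Reflected DFP

### 4.1 Notation and Framework

Write $|x|=(x'\Lambda x)^{1/2}$ and $|x|_*=(x'\Lambda^{-1}x)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $e_{\min},e_{\max}$ denote extreme eigenvalues.

We use the following result, which holds for any inner product norm (Otto and Villani, 2000; Bobkov and Ledoux, 2000). Let $\nu$ have density $e^{-\Psi}$ on an open convex set, with $\Psi(x)-\alpha|x|^2/2$ convex. Let $\log(d\tilde\nu/d\nu)$ be locally Lipschitz, and put $\mathcal I=E_{\tilde\nu}|\nabla\log(d\tilde\nu/d\nu)|_*^2$. Then

$$\tfrac\alpha2W_2^2(\tilde\nu,\nu)\le KL(\tilde\nu\|\nu)\le \mathcal I/(2\alpha), \tag{3}$$

where $W_2$ is the Wasserstein distance for $|\cdot|$. Together with Pinsker's inequality, this gives

$$W_2(\tilde\nu,\nu)\le\sqrt{\mathcal I}/\alpha,\qquad\|\tilde\nu-\nu\|_{TV}\le\tfrac12\sqrt{\mathcal I/\alpha}. \tag{4}$$

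In particular, (4) applies to $f_r(\zeta|\phi)$ with the usual absolute value and $\alpha=q_r$.

### 4.2 The Transition Kernel

When $B_t\succ0$, let $\mu_t$ be the law under which $(\phi,\zeta,\eta)\sim f_t$ and, given these, $v\sim N(\phi,B_t^{-1})$. We use the same symbol for its $(\phi,v)$ marginal.

**Lemma 4.1** *The kernel $T_{t,t}$ preserves $\mu_t$. Started from $\mu_t$, it produces a draw with law $f_t$.*

**Proof** Step 1 samples $(\zeta,\eta)$ from its conditional law under $\mu_t$. Since $A_t+B_t=\Lambda$, the conditional law of $\phi$ given $(v,\zeta,\eta)$ is $\nu_{\zeta b_t+B_tv,\eta}$. Thus Step 2 is also a Gibbs step. Step 3 preserves $N(\phi^+,B_t^{-1})$ by symmetry. ∎

### 4.3 Main Convergence Results

The log likelihood of the shards that arrive after time $s$ is

$$\ell_{s,t}(\phi,\zeta)=\sum_{i=s+1}^t\big\{n\log\zeta-\tfrac12\|\zeta y_i-X_i\phi\|^2\big\}.$$

For fixed $t$, define

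$$\rho_s^2=E_{\mu_t}\Big[|\nabla_\phi\ell_{s,t}(v,\zeta)|_*^2+q_s^{-1}\{\partial_\zeta\ell_{s,t}(\phi,\zeta)\}^2\Big],\qquad V^2=E_{\mu_t}(|\phi|^2+|v|^2).$$

Note that $\rho_t=0$. The next theorem makes no assumption about how the data were generated.

**Theorem 4.2** *Assume (P1)–(P3), $t>t_0$, $nt_0\ge3$, $q_{t_0}>0$ and $m>0$. Let $\chi\ge1+(L\sqrt{\bar m}+L^2)/m$. Suppose that, for some $\gamma>0$,*

*(i) $\gamma\Lambda\preceq A_{t_0}-b_{t_0}b_{t_0}'/q_{t_0}$ and $A_t\preceq\Lambda/2$;*

*(ii) $q_s\le(1+\gamma)q_{s-1}$ for $t_0<s\le t$;*

*(iii) $4L_0^2\le\gamma m$ and $48\chi pK^2\le\gamma^{3/2}m$.*

*Then, with $\epsilon=1-\gamma/(24\chi)$, however the partition was selected,*

$$\|Q_t-f_t\|_{TV}\le2V\epsilon^{R(t-t_0)}+\frac5{1-\epsilon}\sum_{s=t_0}^{t-1}\epsilon^{R(t-s)}\rho_s. \tag{5}$$

The proof uses three lemmas, stated under these hypotheses. Put $\alpha=1-\gamma/4$. Condition (i) forces $\gamma\le1/2$, so $\alpha\ge7/8$ and $\epsilon\ge47/48$. By (P2) and (iii), every $\nu_{h,\eta}$ satisfies (3) and (4) with this $\alpha$.

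For $t_0\le s\le t$, $x\in\mathbb R^p$ and $z\in\mathbb R$, we have

$$x'A_sx-2zb_s'x+q_sz^2\ge\gamma|x|^2,\qquad (b_s'x)^2/q_s\le x'A_sx-\gamma|x|^2. \tag{6}$$

The first inequality holds at $t_0$ by (i), and its left side is a sum of squares that increases with $s$. The second follows by minimizing over $z$. We also have $\Lambda/2\preceq B_s\preceq\Lambda$ and $|b_s|_*^2\le q_s/2$.

**Lemma 4.3** *Let $\chi_\eta=1+(L_\eta\sqrt{\bar m}+L_\eta^2)/m$. The laws $\nu_{h,\eta}$ and $\nu_{\tilde h,\eta}$ have a coupling whose difference $\delta$ satisfies*

$$\alpha E|\delta|^2\le J,\qquad J\ge|h-\tilde h|_*^2/\chi_\eta,\qquad\text{where }J=(h-\tilde h)'E\delta .$$

**Proof** The quantity $J$ is the sum of the two Kullback–Leibler divergences between the laws. Applying (3) in both directions gives the first inequality for the optimal coupling.

Differentiating the mean along $h_a=\tilde h+a(h-\tilde h)$ gives

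$$J=\int_0^1(h-\tilde h)'\,\mathrm{Cov}(\nu_{h_a,\eta})\,(h-\tilde h)\,da .$$

It therefore suffices to show that $\mathrm{Cov}(\nu_{h,\eta})\succeq(\chi_\eta\Lambda)^{-1}$ for every $h$. Mollifying $U_\eta$ approximates it uniformly without increasing its Lipschitz constant, so we may take it smooth with bounded second derivative.

Write $\nu_{h,\eta}=e^{-\Psi}$ and $u_j=EU_\eta''(x_j)$. Integration by parts gives

$$E\,\nabla\Psi\nabla\Psi'=\Lambda+\mathrm{diag}(u_j),\qquad u_j=E\{U_\eta'(x_j)\partial_j\Psi\}\le L_\eta\sqrt{\Lambda_{jj}+u_j}.$$

Hence $u_j\le L_\eta\sqrt{\bar m}+L_\eta^2$, and $E\,\nabla\Psi\nabla\Psi'\preceq\chi_\eta\Lambda$. Since $E\{(x-Ex)\nabla\Psi'\}$ is the identity matrix, the Cramér–Rao inequality gives the claim. ∎

On the state space define the norms

$$\|(u,w)\|_{[s]}^2=2u'A_su+w'B_sw,$$

and let $\mathrm{Lip}_s$ denote the corresponding Lipschitz constant. We have

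$$2\gamma|u|^2\le\|(u,w)\|_{[s]}^2\le|u|^2+|w|^2,\qquad\|(u,2u)\|_{[s]}\le2|u|. \tag{7}$$

In the next two lemmas, $t_0\le r\le s\le t$ and $s\le r+1$. The function $F$ is bounded and Lipschitz. For an event $\mathcal E$, let $F_{\mathcal E}(\phi,v)$ be the probability that a sweep of $T_{r,s}$ from $(\phi,v)$ produces a draw in $\mathcal E$.

**Lemma 4.4** *We have $\mathrm{Lip}_r(T_{r,s}F)\le\epsilon\,\mathrm{Lip}_s(F)$ and $\mathrm{Lip}_r(F_{\mathcal E})\le1$.*

**Proof** Take states $(\phi,v)$ and $(\tilde\phi,\tilde v)$ with difference $(u,w)$, and let $d=\|(u,w)\|_{[r]}$. By (4), the two draws of $\zeta$ can be coupled so that their difference $z$ satisfies $Ez^2\le(b_r'u)^2/q_r^2$. By (ii), (6) and $A_r\preceq\Lambda/2$,

$$q_sEz^2\le(1+\gamma)(u'A_ru-\gamma|u|^2)\le u'A_ru-\gamma|u|^2/2. \tag{8}$$

*A common hyperparameter.* First give both sweeps the same $\eta\sim\pi(\cdot|\phi)$, independent of $(\zeta,\tilde\zeta)$. The vectors $h$ differ by $x=zb_s+B_sw$. Couple Step 2 by Lemma 4.3. The new states differ by $(\delta,2\delta-w)$. Using $A_s+B_s=\Lambda$, then (6) and $B_s\preceq B_r$,

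$$\begin{aligned}d_+^2:=\|(\delta,2\delta-w)\|_{[s]}^2&=4|\delta|^2-4x'\delta-2\delta'A_s\delta+4zb_s'\delta+w'B_sw\\&\le(4-2\gamma)|\delta|^2-4x'\delta+2q_sz^2+w'B_rw.\end{aligned}$$

Given $(\zeta,\tilde\zeta,\eta)$, the first two terms have expectation at most

$$\{(4-2\gamma)/\alpha-4\}J=-\gamma J/\alpha\le-\gamma|x|_*^2/\chi_\eta .$$

By (P1) and Jensen's inequality, $E\chi_\eta^{-1}\ge\chi^{-1}$. Together with (8), this yields

$$Ed_+^2\le d^2-\gamma|u|^2-(\gamma/\chi)E|x|_*^2 .$$

Also by (8), $|b_s|_*^2Ez^2\le|u|^2/4$. Hence $|w|\le2|B_sw|_*\le2(E|x|_*^2)^{1/2}+|u|$, and (7) gives $d^2\le4|u|^2+6E|x|_*^2$. It follows that $Ed_+^2\le\{1-\gamma/(6\chi)\}d^2$, so

$$Ed_+\le\{1-\gamma/(12\chi)\}d. \tag{9}$$

*Changing the hyperparameter.* In the second sweep, now replace $\eta$ by $\tilde\eta\sim\pi(\cdot|\tilde\phi)$, coupled as in (P3). By (4),

$$W_2(\nu_{\tilde h,\eta},\nu_{\tilde h,\tilde\eta})\le\alpha^{-1}\sqrt{p/m}\;\mathrm{Lip}(U_\eta-U_{\tilde\eta}).$$

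By (7), $\|u\|_1\le d\sqrt{p/(2\gamma m)}$. The expected displacement of the new state in $\|\cdot\|_{[s]}$ is therefore at most

$$\frac{2pK^2d}{\alpha m\sqrt{2\gamma}}\le\frac{\gamma d}{24\chi},$$

by (7) and (iii). Adding this to (9) proves the first assertion.

*The reported draw.* The distance between the laws of the two draws is at most the sum of the distances for $\zeta$, for $\eta$, and for $\phi^+$ given common $(\zeta,\eta)$. By (4) and (P3), and then (6) and (iii), this sum is at most

$$\frac{|b_r'u|}{2\sqrt{q_r}}+K\|u\|_1+\frac{|B_sw|_*}{2\sqrt\alpha}\le(0.36+0.09+0.54)\,d\le d. \qquad ∎$$

**Lemma 4.5** *We have $|\mu_tT_{r,s}F-\mu_tF|\le(2/\alpha)(\rho_r+\rho_s)\,\mathrm{Lip}_s(F)$. If $s=t$, then also $|\mu_tF_{\mathcal E}-f_t(\mathcal E)|\le\rho_r/2$.*

**Proof** Run $T_{r,s}$ and $T_{t,t}$ from the same state $(\phi,v)\sim\mu_t$, with the same $\eta$. Denote their draws in Step 1 by $\zeta$ and $\tilde\zeta$. The log ratio of $f_t(\cdot|\phi)$ to $f_r(\cdot|\phi)$ has derivative $\partial_\zeta\ell_{r,t}$. Thus (4) gives a coupling with $E(\zeta-\tilde\zeta)^2\le\rho_r^2/q_r$. In Step 2,

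$$h-\tilde h=(\zeta-\tilde\zeta)b_s-\nabla_\phi\ell_{s,t}(v,\tilde\zeta).$$

Since $|b_s|_*^2\le q_s/2\le q_r$, we get $E|h-\tilde h|_*\le\rho_r+\rho_s$. The first assertion follows from (4), (7) and Lemma 4.1.

If $s=t$, the two sweeps differ only in the law of $\zeta$. By (4), the expected total variation distance between those laws is at most $\rho_r/2$. ∎

**Proof of Theorem 4.2** There are $S=R(t-t_0)$ sweeps. Put $s_i=t_0+\lceil i/R\rceil$, so that sweep $i$ has kernel $T_{s_{i-1},s_i}$. Let $F_S=F_{\mathcal E}$ for the last sweep, and let $F_i=T_{s_{i-1},s_i}F_{i+1}$ for $i<S$. Then $Q_t(\mathcal E)=F_1(0,0)$, and Lemma 4.4 gives $\mathrm{Lip}_{s_{i-1}}(F_i)\le\epsilon^{S-i}$. Write

$$Q_t(\mathcal E)-f_t(\mathcal E)=\{F_1(0,0)-\mu_tF_1\}+\sum_{i=1}^{S-1}(\mu_tF_i-\mu_tF_{i+1})+\{\mu_tF_S-f_t(\mathcal E)\}.$$

By (7) and Lemma 4.5, the absolute value is at most

$$\epsilon^{S-1}V+\frac{16}7\sum_{i=1}^{S-1}\epsilon^{S-i-1}(\rho_{s_{i-1}}+\rho_{s_i})+\frac{\rho_{s_{S-1}}}2\le2\epsilon^SV+5\sum_{i=0}^{S-1}\epsilon^{S-i}\rho_{s_i},$$

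where we used $\epsilon\ge47/48$. If $s_i=s$, then $S-i\ge R(t-s)$. Summing a geometric series for each $s<t$ gives (5). ∎

To obtain a rate, we specify the law of the data.

**(D)** The observations are independent and follow (1) with parameters $(\beta^0,\sigma_0)$ and $x\sim N(0,H)$. The eigenvalues of $H$ lie in $[1/\kappa,\kappa]$, and $\|\beta^0\|\le\kappa\sigma_0$.

**Corollary 4.6** *Assume (D) and (P1)–(P3), and let $\omega\ge16\kappa^2$. There are $C<\infty$ and $\epsilon<1$, depending only on $(\kappa,\omega)$, with the following property. If*

$$t\ge C,\qquad t_0\ge t/2,\qquad R(t-t_0)\ge C\log N \tag{10}$$

*and $N\ge C(p+pK^2+L^2+L_0^2)$, then for every partitioning rule*

$$E\|Q_t-f_t\|_{TV}\le C\big(\epsilon^R\sqrt{p/t}+1/N\big). \tag{11}$$

*If $n$, $p$ and the prior are fixed and (10) holds for all large $t$, then $\|Q_t-f_t\|_{TV}=O(t^{-1/2}\log t)$ almost surely.*

**Proof** The posterior and the algorithm are equivariant under rescaling of $y$, so take $\sigma_0=1$. Below, $c$ and $C$ depend only on $(\kappa,\omega)$.

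Put $\xi=(\phi',\zeta)'$, $\xi^0=(\beta^{0\prime},1)'$, $Z_i=(X_i,-y_i)$ and $G_s=\sum_{i\le s}Z_i'Z_i$. The rows of $Z_i$ are $N(0,\Gamma)$, where

$$\xi'\Gamma\xi=(\phi-\zeta\beta^0)'H(\phi-\zeta\beta^0)+\zeta^2 .$$

The eigenvalues of $\Gamma$ therefore lie in $[c,C]$. Let $e$ be the last coordinate vector. The score $g_s=ns\,e-G_s\xi^0$ is a sum of $ns$ independent centered vectors, each with second moment at most $Cp$.

*Step 1: the conditions of Theorem 4.2.* Let $\Omega_s=\{N\Gamma/4\preceq G_s\preceq2N\Gamma\}$. On $\Omega_{t_0}\cap\Omega_t$, every $\Omega_s$ with $t_0\le s\le t$ holds, and for every partition

$$\omega N/(4\kappa)\le m\le\bar m\le2\omega\kappa N,\qquad e_{\max}(A_t)\le2\kappa N .$$

The Schur complement in (i) has smallest eigenvalue at least $e_{\min}(G_{t_0})\ge cN$. Thus (i) and (iii) hold with $\gamma$ and $\chi$ depending only on $(\kappa,\omega)$.

Let $\Omega$ be the part of $\Omega_{t_0}\cap\Omega_t$ on which $\|y_s\|^2\le\gamma N\,e'\Gamma e/4$ for all $s\le t$. Condition (ii) holds on $\Omega$. Gaussian singular value bounds (Vershynin, 2012, Corollary 5.35) and the tail bound $P(\chi^2_n>x)\le2^{n/2}e^{-x/4}$ give $P(\Omega^c)\le Ce^{-cN}$.

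*Step 2: posterior moments.* By Jensen's inequality and (P1),

$$\pi(\tilde\phi)/\pi(\phi)=E\big[e^{-\sum_j\{U_\eta(\tilde\phi_j)-U_\eta(\phi_j)\}}\,\big|\,\phi\big]\ge e^{-L\|\tilde\phi-\phi\|_1}. \tag{12}$$

Hence $\|\nabla\log\pi\|\le L\sqrt p$ almost everywhere. The marginal posterior density of $\xi$ satisfies

$$-\nabla\log f_s=G_s(\xi-\xi^0)+(ns-1)(1-1/\zeta)e+e-g_s-\nabla\log\pi. \tag{13}$$

Take the inner product with $\xi-\xi^0$ and integrate against $f_s$. The left side gives $p+1$, and the second term on the right contributes a nonnegative amount. On $\Omega_s$, therefore,

$$cN\,E_{f_s}\|\xi-\xi^0\|^2\le p+1+(1+\|g_s\|+L\sqrt p)\,(E_{f_s}\|\xi-\xi^0\|^2)^{1/2}.$$

Since $L^2\le N$, we obtain $E_{f_s}\|\xi-\xi^0\|^2\le CY_s$, where $Y_s=p/N+\|g_s\|^2/N^2$.

Next let $a=E_{f_s}(1-1/\zeta)^2$, which is finite. Integration by parts gives

$$E_{f_s}(\partial_\zeta\log f_s)^2=q_s+(ns-1)E_{f_s}\zeta^{-2}\le CN(1+a).$$

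The last coordinate of (13) then yields $cN^2a\le CN(1+a)+CN^2Y_s$. As $N$ is large, we conclude that

$$E_{f_s}\{\|\xi-\xi^0\|^2+(1-1/\zeta)^2\}\le CY_s\ \text{ on }\Omega_s,\qquad EY_s\le Cp/N. \tag{14}$$

*Step 3: the later shards.* Let $Z$ stack $Z_{s+1},\dots,Z_t$. It has $k=n(t-s)$ rows, and $E\|Z\|^2\le C(k+p)$. We claim that

$$E\big[1_\Omega E_{f_t}\|Z(\xi-\xi^0)\|^2\big]\le C\min(k,p). \tag{15}$$

The bound $Cp$ follows from $Z'Z\preceq G_t$ and (14). For the bound $Ck$, note that $E_{f_t}\ell_{s,t}-E_{f_s}\ell_{s,t}$ is the sum of the two divergences between $f_t$ and $f_s$, and so is nonnegative. Therefore

$$E_{f_t}\|Z\xi\|^2\le E_{f_s}\|Z\xi\|^2+2k(E_{f_t}\zeta+E_{f_s}\zeta^{-1}).$$

The matrix $Z$ is independent of $f_s$ and of $\Omega_s\supset\Omega$. By (14), the right side multiplied by $1_\Omega$ has expectation at most $Ck$. Since $E\|Z\xi^0\|^2=k$, (15) follows.

Now write

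$$\nabla\ell_{s,t}(\xi)=(g_t-g_s)+k(1/\zeta-1)e-Z'Z(\xi-\xi^0).$$

By (14), (15) and the Cauchy–Schwarz inequality,

$$E\big[1_\Omega(E_{f_t}\|\nabla\ell_{s,t}\|^2)^{1/2}\big]\le C\big\{\sqrt{kp}+k\sqrt{p/N}+\sqrt{(k+p)\min(k,p)}\big\}\le C\sqrt{kp}.$$

On $\Omega$, the vector $v-\phi$ has covariance $B_t^{-1}$, of norm at most $C/N$. Hence, for every partition,

$$\rho_s\le CN^{-1/2}(E_{f_t}\|\nabla\ell_{s,t}\|^2)^{1/2}+CN^{-1}\|Z'Z\|_F. \tag{16}$$

Since $E\|Z'Z\|_F\le C\sqrt{(k+p)kp}$, we obtain $E[1_\Omega\rho_s]\le C\sqrt{p(t-s)/t}$. Also $E[1_\Omega V]\le C\sqrt N$ by (14). Substituting in (5) and using (10) proves (11).

*Step 4: almost sure convergence.* By the Borel–Cantelli lemma, $\Omega$ holds for all large $t$ and $\max_{i\le t}\|Z_i\|_F^2=O(\log t)$. The strong law gives $Y_t\to0$. Since $\|\nabla\ell_{s,t}\|\le k/\zeta+\|Z\|_F^2\|\xi\|$, (14) and (16) give $\rho_s=O\{(t-s)t^{-1/2}\log t\}$ uniformly in $s$. They also give $V=O(\sqrt t)$. Now apply (5). ∎

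**Remark** Ergodicity, slow variation of the target and agreement with the full posterior are hypotheses of the earlier theorem and its corollary. Here they are supplied by Lemma 4.4, Step 3 and Lemma 4.1, respectively. No consistent sequence of point estimates is needed.

### 4.4 Verification for Shrinkage and Variable Selection Priors

In this subsection, (D) and (10) hold and $\omega\ge16\kappa^2$. Constants may also depend on the fixed numbers $r_0,d_0,a_1,a_2,c_0$.

**Theorem 4.7** *For the Bayesian Lasso, the conclusions of Corollary 4.6 hold when $N\ge Cp$.*

**Proof** The function $U_\lambda$ is convex and $\lambda$-Lipschitz, so $L_0=0$. Moreover,

$$\pi(\lambda|\phi)\propto\lambda^{p+2r_0-1}e^{-d_0\lambda^2-\lambda\|\phi\|_1}.$$

This law decreases stochastically in $\|\phi\|_1$, so (P1) holds with $L^2=(p/2+r_0)/d_0$. It is $2d_0$-strongly log-concave, so (4) gives (P3) with $K^2=1/(2d_0)$. ∎

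**Theorem 4.8** *For the Spike and Lasso prior, let $N_0=nt_0$. Run the chain with the hyperprior restricted to $\theta,\lambda\ge N_0^{-C_1}$ and $\lambda^2\le C_1(p+\log N_0)$, where $C_1$ is a sufficiently large constant. If $N\ge Cp(p+\log N)$, the conclusions of Corollary 4.6 hold with $f_t$ the posterior under the unrestricted prior.*

**Proof** For $x>0$, put $z=x/c_0-c_0\lambda$. The conditional odds of the spike are $\tau e^{-z^2/2}$, where

$$\tau=\frac{2(1-\theta)}{\sqrt{2\pi}\,c_0\theta\lambda}e^{c_0^2\lambda^2/2}.$$

Let $w$ be the corresponding probability. Then

$$U_\eta'=\lambda+wz/c_0,\qquad U_\eta''\ge-wz^2/c_0^2,\qquad U_\eta'(0+)=\lambda(1-w)\ge0 .$$

Also $wz^2\le z^2\min(1,\tau e^{-z^2/2})\le1+2\log_+\tau$. As $U_\eta$ is even, (P1) and (P2) hold on the restricted set with $L=\sup_\eta L_\eta$ and $L^2+L_0^2\le C(p+\log N)$.

Since $L_\eta\le L$, we have $\pi(d\eta|\tilde\phi)\ge e^{-2L\|\phi-\tilde\phi\|_1}\pi(d\eta|\phi)$. A maximal coupling then gives (P3) with $K=2L$. The proof of Corollary 4.6 is uniform over priors that satisfy its sample size condition, so both conclusions hold for the restricted posterior.

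The distance between the restricted and unrestricted posteriors equals the $f_t$-probability of the excluded set. Condition on $\phi$ and the inclusion indicators, of which $k$ equal one. Then $\theta\sim Beta(a_1+k,a_2+p-k)$. The density of $\lambda$ is proportional to $\lambda^{k+2r_0-1}e^{-d_0\lambda^2-u\lambda}$ for some $0\le u\le\|\phi\|_1$. Consequently,

$$P(\theta<x)\le C(px)^{a_1},\qquad P(\lambda^2>x)\le2^{p/2+r_0}e^{-d_0x/2},$$

$$P(\lambda<x)\le e^{d_0+1}\{x(1+\|\phi\|_1)\}^{\min(2r_0,1)}.$$

The first two bounds follow by stochastic comparison with $Beta(a_1,a_2+p)$ and $Gamma(p/2+r_0,d_0)$. For the third, bound the normalizing integral below by its part over $(0,1/(1+\|\phi\|_1))$.

Finally, $xU_\eta'(x)\ge0$ because the prior is symmetric and unimodal. Integrating $\xi'\nabla\log f_t(\xi|\eta)$ by parts gives $E_{f_t}\xi'G_t\xi\le N+p$. Thus $E_{f_t}\|\phi\|_1\le C\sqrt p$ on $\Omega$. For large $C_1$, the excluded set has probability at most $C/N$ on $\Omega$. ∎

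## 5 Limits of Partitioned Samplers

Assume (D), again with $\sigma_0=1$. Define

$$\Delta^2=\min_{\mathcal G}\sum_{j,k\text{ in different blocks of }\mathcal G}H_{jk}^2,$$

where the minimum is over partitions with blocks of size at most $M$. Thus $\Delta=0$ exactly when $H$ is block diagonal for one such partition. If $H_{jk}=\varrho^{|j-k|}$, then $\Delta^2\ge2\varrho^2(p/M-1)$.

Given a partition, assign each block at random to one of two sides. Averaging shows that some union of blocks $I$, with complement $I^c$, satisfies

$$\|H_{II^c}\|_F^2\ge\Delta^2/4. \tag{17}$$

Let $f_t^0$ be the posterior under the flat prior. Let $\hat\beta$ be the least squares estimate, with residual sum of squares $RSS$. Under $f_t^0$, we have $\zeta^2RSS\sim\chi^2_N$ and $\beta|\zeta\sim N(\hat\beta,\zeta^{-2}A_t^{-1})$.

**Lemma 5.1** *Under (P1), the $(\beta,\sigma)$ marginals of $f_t$ and $f_t^0$ are within total variation distance $\frac L2\sqrt{p/e_{\min}(G_t)}$.*

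**Proof** In the variable $\xi$, the density $f_t^0$ is $e_{\min}(G_t)$-strongly log-concave, and $f_t/f_t^0\propto\pi(\phi)$. Apply (4) and (12). ∎

### 5.1 Conditioning on Point Estimates

**Theorem 5.2** *Fix $n$, $p$ and a prior satisfying (P1). Almost surely,*

$$\liminf_{t\to\infty}\,\inf_Q\|Q-f_t\|_{TV}\ge1-\exp\{-\Delta^2/(32\kappa^2)\},$$

*where $Q$ ranges over all laws under which $\beta$ splits into independent blocks of size at most $M$.*

**Proof** By Lemma 5.1, the strong law and Scheffé's lemma, the posterior of $\sqrt N(\beta-\hat\beta)$ converges in total variation to $N(0,H^{-1})$. Call this density $\varphi$. For the partition belonging to $Q$, choose $I$ as in (17). It suffices to bound the distance from $\varphi$ to any product law $Q_1\otimes Q_2$ on the coordinates $I$ and $I^c$.

Let $p_1,p_2$ be the densities of the absolutely continuous parts of $Q_1,Q_2$. Then

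$$1-\|Q_1\otimes Q_2-\varphi\|_{TV}\le\iint\sqrt{\varphi(x,y)p_1(x)p_2(y)}\,dx\,dy .$$

The right side is at most the $L^2$ operator norm of the kernel $\sqrt\varphi$.

Let $r_i$ be the singular values of $H_{II}^{-1/2}H_{II^c}H_{I^cI^c}^{-1/2}$. Separate linear changes of $x$ and $y$ turn $\varphi$ into a product of standard normal densities and bivariate normal densities $\varphi_i$. The precision matrix of $\varphi_i$ has unit diagonal and off-diagonal entry $r_i$. With $a_i=\sqrt{1-r_i^2}$, a Gaussian integral gives

$$\int\sqrt{\varphi_i(x,y)}\,e^{-a_iy^2/4}dy=\Big(\frac{2a_i}{1+a_i}\Big)^{1/2}e^{-a_ix^2/4}.$$

Here $2a_i/(1+a_i)\le1-r_i^2/4$. By Schur's test, the operator norm is at most $\exp(-\sum_ir_i^2/8)$. Finally, (17) gives $\sum_ir_i^2\ge\Delta^2/(4\kappa^2)$. ∎

**Remark** The DFP distribution $\pi_t$ is a product over blocks, and so is the law of a DFP draw given the past. For the Bayesian Lasso with $\Delta>0$, neither approaches $f_t$. In particular, Lemma 0.6 of Gutierrez and Guhaniyogi (2020) cannot supply (2) in this setting. Their simulations use a design with $\Delta=0$.

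### 5.2 One Exchange per Shard

Consider a sampler driven by a random seed that is independent of the data. Call it a *one-exchange sampler* if it has the following two properties.

1. Its partition at time $t$ is determined by a history $\mathcal H$. This history contains the first $t-1$ shards and is a function of those shards and the seed.
2. The reported block $\beta_l$ is a function of the first $t-1$ shards, the seed, $X_t$ and $X_{t,l}'y_t$, where $X_{t,l}$ contains the columns in that block.

Let $Q_t$ be the law of its draw given $\mathcal H$ and $D_t$. This class allows unlimited computation and shared randomness. It contains DFP, and it contains reflected DFP with $R=1$.

**Theorem 5.3** *Assume (P1) and $\Delta^2\ge\delta_0p$ with $\delta_0>0$. There are $c,C>0$, depending only on $(\kappa,\delta_0)$, such that if $n\ge C(p+L^2)$ and $t\ge p$, every one-exchange sampler satisfies*

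$$E\|Q_t-f_t\|_{TV}\ge c\sqrt{p/t}.$$

**Proof** We construct two data sets that one group of processors cannot distinguish. Given $\mathcal H$, choose $I$ as in (17). Let $\Pi$ project onto the orthogonal complement of the columns of $X_{t,I}$. Replace the noise $\varepsilon_t$ in the last shard by $\varepsilon_t-2\Pi\varepsilon_t$, and mark the resulting quantities with a tilde.

The two data sets have the same law given $\mathcal H$, and they share $X_t$ and $X_{t,I}'y_t$. Hence $Q_t$ and $\tilde Q_t$ have the same $\beta_I$ marginal. For any event $\mathcal E$ concerning $\beta_I$, possibly chosen using both data sets,

$$2E\|Q_t-f_t\|_{TV}\ge E|f_t(\mathcal E)-\tilde f_t(\mathcal E)|. \tag{18}$$

The two least squares estimates differ on $I$ by

$$w=\hat\beta_I-\tilde\beta_I=2(A_t^{-1})_{II^c}X_{t,I^c}'\Pi\varepsilon_t .$$

Since $n\ge Cp$, with probability at least $0.99$ the design satisfies

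$$X_t'X_t\succeq nH/2,\qquad \|A_t/N-H\|\le\sqrt{\delta_0}/4 .$$

On this event, the Schur complement $X_{t,I^c}'\Pi X_{t,I^c}$ has smallest eigenvalue at least $cn$. Also, by (17), $\|(A_t)_{II^c}\|_F\ge N\sqrt{\delta_0p}/4$. The identity

$$(A_t^{-1})_{II^c}=-\{(A_t)_{II}\}^{-1}(A_t)_{II^c}(A_t^{-1})_{I^cI^c}$$

then gives $\|(A_t^{-1})_{II^c}\|_F\ge c\sqrt p/N$.

Given such a design and $\mathcal H$, the vector $w$ is centered Gaussian with $E\|w\|^2\ge cnp/N^2$. Since $E\|w\|^4\le3(E\|w\|^2)^2$, the Paley–Zygmund inequality shows that $\|w\|^2$ exceeds half its mean with probability at least $1/12$. In addition, both $G_t$ and $\tilde G_t$ lie between $N\Gamma/2$ and $2N\Gamma$ with probability at least $0.99$. Thus, with probability at least $0.07$, these matrix bounds hold and $N\|w\|^2\ge cp/t$.

On that event take $\mathcal E=\{w'(\beta_I-\tilde\beta_I)>0\}$. By symmetry, $\tilde f_t^0(\mathcal E)=1/2$. Since $RSS\le q_t\le CN$, we have $f_t^0(\zeta\ge c)\ge1/2$. With $\Phi$ the standard normal distribution function, and using $t\ge p$,

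$$f_t^0(\mathcal E)\ge E_{f_t^0}\Phi(c\zeta\sqrt N\|w\|)\ge\tfrac12+c\sqrt{p/t}.$$

By Lemma 5.1, restoring the prior changes each probability by at most $Cn^{-1/2}L\sqrt{p/t}$. This is less than a quarter of the gap when $n\ge CL^2$ with $C$ large. The result follows from (18). ∎

**Remark** For the Bayesian Lasso with $n\ge Cp$ and $t\ge p$, the upper and lower bounds match up to constants whenever $\Delta^2$ is of order $p$. This covers autoregressive designs with $M$ fixed and $p\ge 2M$. For fixed $p$, it covers every design with $\Delta>0$.

## 6 Conclusion and Future Work

Replacing the point estimates in DFP by a reflected auxiliary vector gives a sampler that converges to the full posterior under any adaptive partitioning rule. With one exchange per shard its error is of order $\sqrt{p/t}$, which is optimal in the worst case.

The results are specific to the Gaussian linear model, and the constants are conservative. Each sweep yields one draw, so additional draws require additional chains or exchanges. Lemma 4.1 also holds for the Horseshoe prior, but that prior violates (P1) and (P2), and we have proved no rate for it. Sharp lower bounds for shards much smaller than $p$ also remain open.
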